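\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ab}{\mathbb{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lm}{\operatorname{lm}}

\title{Calibration of verbal autopsy algorithms from a single conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a parametrised posterior for a categorical latent variable can be calibrated, with no model for the likelihood, from unlabelled strings of $s$ answers taking $\nu$ values each. The question arises in verbal autopsy, where the latent variable is a cause of death. The standard theory requires three blocks of questions which are independent under every cause.

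We show that one conditional independence is enough: one unknown pair of questions need be independent, given the other answers, under one unknown cause. The posterior may come from any analytic family which has free log-linear main effects, is closed under recoding of answers, and has at most $\nu^{s/2-2}$ parameters. If the family contains the true posterior and the cause frequencies are known, a strictly positive joint distribution is then generically identifiable, labels included. The bound on the number of parameters is sharp up to a factor depending only on $\nu$, even if two halves of the questionnaire are independent under every cause.

We also prove a local quantitative version, for long questionnaires in which one known informative question is independent of the rest under one known cause. Under moment and noise conditions, with polynomially many parameters and randomly perturbed main effects, imputing that one answer supplies a fixed fraction of the Fisher information in a true label. The fraction does not depend on the number of questions or of parameters.
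\end{abstract}

\section{Introduction}

Suppose that an interview yields a string $A$ of $s$ answers, each with $\nu$ possible values, from which we wish to infer an unobserved category $D\in\{1,\dots,r\}$. We know the frequencies of the categories. We also have an algorithm which returns $\Pb(D\mid A)$ correctly for some unknown setting of its $m$ parameters. None of our interviews is labelled, and we have no model for $\Pb(A\mid D)$. If the interviews are to determine the posterior, how large may $m$ be, and what must be assumed about dependence between answers?

This setting was introduced by Liley, Higgins and Cowan~\cite{LHC} for verbal autopsy (VA), in which a cause of death is inferred from an interview with relatives. VA algorithms are tuned through a `probbase', a table of answer probabilities for each cause. The table varies between populations, and labelled deaths against which to check it are often unavailable. Liley et al.\ show that some assumption on dependence is unavoidable, and find that three conditionally independent blocks of questions are essentially what is needed. They also regard this assumption as doubtful, since questions such as age and sex are associated with nearly all others.

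Their argument against two blocks does not restrict the number of parameters in the posterior. We show that such a restriction changes the answer. Our results concern algorithms which are analytic in their parameters and in which a probbase enters log-linearly, as it does in the InterVA and naive Bayes methods~\cite{Byass,Miasnikof}. The rest of the algorithm may be a black box.

\begin{enumerate}
\item If the algorithm is closed under recoding of answers and $m\le\nu^{s/2-2}$, then a single conditional independence, whose location need not be known, generically identifies the joint distribution of $(A,D)$ (Theorem~\ref{thm:main}). For the 133 ternary questions considered in~\cite{LHC}, this allows more than $10^{30}$ parameters.
\item The order $\nu^{s/2}$ cannot be improved, even given two equal blocks which are independent under every cause (Theorem~\ref{thm:sharp}).
\item Suppose one informative question is independent of the others under one cause. Under the regularity conditions of section~\ref{sec:rate}, for large $s$ and most probbases, the error of a nearby posterior is at most a constant multiple of its excess error in imputing that question (Theorem~\ref{thm:stable}). For algorithms whose log-odds lie in a linear space of polynomial dimension, a roughly correct posterior can then be refined from $n$ interviews at rate $m\log(ns)/n$ (Theorem~\ref{thm:rate}).
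\end{enumerate}

We give the main assumption and the idea of the proof in section~\ref{sec:heur}, and review earlier work in section~\ref{sec:review}. Results are stated in section~\ref{sec:theory} and their limitations are discussed in section~\ref{sec:disc}. All proofs are in Appendix~\ref{apx}.

\subsection{General heuristics and main assumption}
\label{sec:heur}

For identifiability, we assume only the following about dependence between answers.

\begin{assumption}
\label{asm:one}
For some cause $j$ and some two questions $k\ne l$, the answers $A_k$ and $A_l$ are independent given $D=j$ and all the other answers.
\end{assumption}

Equivalently, the conditional independence graph of at least one cause is not complete. Under the other causes, every answer may interact with every other.

To see what this gives, write
\begin{equation}
\log\Pb(A=a,D=j)=\log\Pb(A=a)+\log\Pb(D=j\mid A=a). \label{eq:bayes}
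\end{equation}
The assumption removes the interaction between $a_k$ and $a_l$ from the left side. At each of the $\nu^{s-2}$ settings of the other answers, we thus obtain equations involving only the observed distribution and the algorithm. Counting these equations settles nothing, since two-block models satisfy exponentially many of them and are still not identifiable.

We argue instead as follows. If some change of parameters goes undetected at a generic probbase, then it extends to a polynomial identity in the probbase. The $m$ coordinates of the change span a space with at most $m$ leading monomials. We show that each setting of the other answers at which the posterior moves can be read off from the ratio of two of these monomials. There are therefore at most $\binom m2$ such settings, which is the source of the square root. Symmetry excludes even these, and the known cause frequencies exclude the isolated alternatives which remain.

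\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\Ab=[\nu]^s$, with $\nu,r\ge2$. For $T\subseteq[s]$, the substrings of $a$ inside and outside $T$ are $a_T$ and $a_{-T}$. All joint distributions of $(A,D)$ are strictly positive. Their marginals are $p(a)=\Pb(A=a)$ and $\pi_j=\Pb(D=j)$. The Euclidean norm is $|\cdot|$, and `almost every' refers to Lebesgue measure.

\begin{definition}
\label{def:alg}
A \emph{VA algorithm} is a family of posteriors
\begin{equation}
V_j(a;\eta,\theta)\ \propto\ \exp\Big\{f_j(a;\eta)+\sum_{k=1}^s\theta_{jk}(a_k)\Big\}, \label{eq:alg}
\end{equation}
normalised over $j\in[r]$. Here $\theta$ ranges over $\R^{\nu rs}$, $\eta$ ranges over a connected open subset of $\R^{m_0}$, and each $f_j(a;\cdot)$ is real-analytic. The number of parameters is $m=m_0+\nu rs$, and $\V$ is the set of all posteriors~\eqref{eq:alg}.
\end{definition}

We call $\theta$ the probbase layer. InterVA and naive Bayes have this form with $f=0$. We require only that some parameter value gives the true posterior, and not that $\theta$ is the logarithm of the true probbase. The true probbase is then recovered as $\Pb(A_k=v\mid D=j)=\pi_j^{-1}\sum_{a:a_k=v}p(a)V_j(a)$.

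The joint distributions with posterior~\eqref{eq:alg} are exactly those of the form
\begin{equation}
\Pb_{h,\eta,\theta}(A=a,D=j)\ \propto\ h(a)\exp\Big\{f_j(a;\eta)+\sum_k\theta_{jk}(a_k)\Big\}, \label{eq:joint}
\end{equation}
where $h$ is an arbitrary positive function on $\Ab$. This function is the unspecified part of the likelihood. Whether Assumption~\ref{asm:one} holds depends on $(h,\eta)$ but not on $\theta$.

For fixed $(h,\eta)$, the distributions~\eqref{eq:joint} form an exponential family with mean parameters $\Pb(A_k=v,D=j)$. `Almost every $\theta$' therefore means almost every probbase and vector of cause frequencies, with the interactions held fixed.

\section{Related work}
\label{sec:review}

The requirement of three blocks comes from Kruskal's theorem~\cite{Kruskal}, as applied to latent class models by Allman, Matias and Rhodes~\cite{AMR}. Hall and Zhou~\cite{HZ} showed that two unrestricted blocks do not suffice. Three conditionally independent observations are also assumed in Sahani's recent identifiability theorem for models specified through posteriors~\cite{Sahani}. Lee and Gu~\cite{LG} recover unknown blocks in a Gaussian copula model whose classes are well separated.

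Less independence is needed when other information is available. Kanamori, Hirose and Yamamoto~\cite{KHY} need only one independent pair of variables in each class, but they observe at least $r$ different mixtures of the same classes. Leung and Qin~\cite{LQ} identify a bivariate mixture whose components differ by a linear exponential tilt. Hausman, Abrevaya and Scott-Morton~\cite{HAS} use a parametric link to identify binary regression with a misclassified response. These last two works contain the idea that the form of a posterior can stand in for a third block, in particular low-dimensional models.

The closest general result is due to Taveira Blomenhofer and Casarotti~\cite{TBC}. They show that an invariant irreducible cone of dimension $N$, in an irreducible representation of dimension $M$, has $r$-th secant variety of the expected dimension when $r\le M/N-N$. This gives local identifiability, at a square-root threshold like ours, for mixtures of a fully specified algebraic likelihood with separate parameters for each class.

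\subsection{Relation to our methods}

In our setting the likelihood contains the arbitrary function $h$, parameters may be shared between causes, and the algorithm need not be algebraic. The model is thus not in general a secant variety. Our basic count (Lemma~\ref{lem:count}) also uses no symmetry.

Several tools are borrowed. Comparing leading terms is in the spirit of Draisma's tropical method~\cite{Draisma}. Our counterexample uses the two-block ambiguity of~\cite{HZ}. Removing a nuisance distribution by conditioning on pairs follows Liang and Qin~\cite{LiangQin}, and calibration by imputation is due to~\cite{LHC}. Theorem~\ref{thm:stable} is a smoothed analysis in the sense of Spielman and Teng~\cite{ST}. Its proof uses moment matching and near-orthogonality, as in lower bounds for statistical queries~\cite{DKS} and sign-rank~\cite{RS}.

\section{Theoretical analysis}
\label{sec:theory}

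\subsection{Identifiability}

Our first result applies to every VA algorithm, and does not use $\pi$.

\begin{theorem}
\label{thm:any}
Let $s\ge3$, and fix a VA algorithm, a cause and a pair of questions. Let $\mathcal M$ be the set of distributions~\eqref{eq:joint} which satisfy Assumption~\ref{asm:one} for this cause and pair. There is a set $U$ of at most $\nu^2\binom m2$ strings with the following property. For almost every $(\eta,\theta)$, and every $h$ with $\Pb_{h,\eta,\theta}\in\mathcal M$, the marginal $p$ determines the posterior on $\Ab\setminus U$, within $\mathcal M$, up to countably many possibilities.
\end{theorem}

Some exceptional set is unavoidable, since an algorithm may devote parameters to individual strings. Either of two conditions rules this out.

\begin{definition}
A VA algorithm is \emph{recodable} if $\V$ is unchanged when the $\nu$ possible answers to any one question are permuted. It is \emph{diffuse} if any two distinct members of $\V$ differ on more than $\nu^4m^2$ strings.
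\end{definition}

Hierarchical log-linear posteriors are recodable. So is any neural network with analytic activations whose first layer gives a free embedding vector to each question--answer pair, whatever its other layers may be.

A fixed black box followed by a probbase layer ($m_0=0$, with $f$ arbitrary) is diffuse once $\nu^{s-5}>m^2$. This is because a nonzero function $\sum_k g_k(a_k)$ is nonzero on at least $\nu^{s-1}$ strings. With $\nu=3$ and $r=32$, nineteen questions suffice.

We say that a distribution is \emph{identified} if no other distribution has the same $p$ and $\pi$, has its posterior in $\V$, and satisfies Assumption~\ref{asm:one}. The other distribution may use any cause and any pair of questions.

\begin{theorem}
\label{thm:main}
Suppose that a VA algorithm is either recodable with $m\le\nu^{s/2-2}$, or diffuse. Then for almost every $\eta$, for every $h$ such that Assumption~\ref{asm:one} holds, and for almost every $\theta$, the distribution $\Pb_{h,\eta,\theta}$ is identified.
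\end{theorem}

The null set of $\theta$ may depend on $(h,\eta)$. The conclusion is global, and leaves no ambiguity in the labelling of causes.

\subsection{Sharpness}

\begin{theorem}
\label{thm:sharp}
Let $s\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Without Assumption~\ref{asm:one}, for every VA algorithm and every distribution~\eqref{eq:joint}, uncountably many distributions~\eqref{eq:joint} have the same $p$ and $\pi$.
\item There is a recodable VA algorithm with
\[
m=2\big(\nu^{\lceil s/2\rceil}+\nu^{\lfloor s/2\rfloor}\big)+\nu rs
\]
such that, with $h=1$, for every $\eta$ and almost every $\theta$, uncountably many distributions~\eqref{eq:joint} with different probbases share the same $p$ and $\pi$. In all of them the two halves of the questionnaire are independent under every cause.
\end{enumerate}
\end{theorem}

Whenever the bound in Theorem~\ref{thm:main} is not vacuous we have $\nu rs\le\nu^{s/2-2}$, so the bound is sharp up to a factor depending only on $\nu$. The probbase layer cannot be dropped either. The distributions constructed in part~(b) lie on an analytic curve, and their posteriors form a non-identifiable family with a single parameter.

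\subsection{Splicing and imputation error}

When the location of the independence is known, it yields an exact conditional likelihood for the algorithm. Suppose $[s]$ is partitioned into $B_0,B_1,B_2$, with $B_1$ and $B_2$ nonempty, and that
\begin{equation}
A_{B_1}\text{ and }A_{B_2}\text{ are independent given }A_{B_0}\text{ and }D=r. \label{eq:blocks}
\end{equation}
Demographic questions can be placed in $B_0$. Given independent interviews $A,A'$, let $\tilde A,\tilde A'$ be the result of exchanging their answers in $B_1$. We define the `splicing error' of a candidate posterior $\hat V$ as
\[
S(\hat V)=\E\left[\ind(A_{B_0}=A'_{B_0})\log\left(1+\frac{\hat V_r(A)\hat V_r(A')}{\hat V_r(\tilde A)\hat V_r(\tilde A')}\right)\right].
\]

A simpler objective is available when $B_0=\emptyset$ and $B_2=\{s\}$. Write $A=(X,Y)$ with $Y=A_s$, and let $\gamma$ be the distribution of $Y$ given $D=r$. By~\eqref{eq:bayes}, $\Pb(Y=y\mid X=x)$ is proportional to $\gamma(y)/V_r(x,y)$. For a positive candidate $\hat\gamma$ we therefore define the `imputation error'
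\begin{equation}
I(\hat V,\hat\gamma)=-\E\log\hat P(Y\mid X),\qquad
\hat P(y\mid x)=\frac{\hat\gamma(y)/\hat V_r(x,y)}{\sum_{y'}\hat\gamma(y')/\hat V_r(x,y')}. \label{eq:imp}
\end{equation}
Unlike the imputation error in~\cite{LHC}, this involves one question only, and never runs the algorithm on an incomplete interview. Both $S$ and $I$ have unbiased estimators, obtained by averaging over pairs of interviews and over interviews respectively.

\begin{theorem}
\label{thm:obj}
Suppose the true distribution has posterior $V\in\V$, is identified, and satisfies~\eqref{eq:blocks}. Amongst $\hat V\in\V$ with $\E\hat V(A)=\pi$, the unique minimiser of $S$ is $V$. If $B_0=\emptyset$ and $B_2=\{s\}$, the unique minimiser of $I$ under the same constraint is $(V,\gamma)$.
\end{theorem}

\subsection{The information in one imputed answer}
\label{sec:rate}

Identifiability leaves open the possibility that calibration needs exponentially more interviews than labelled deaths. We now show that, locally and under regularity conditions, it does not. We compare $I$ with the excess log-loss which labelled data would measure,
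\[
\K(\hat V)=\E\log\frac{V_D(A)}{\hat V_D(A)}.
\]

We remain in the setting of~\eqref{eq:imp}, and let $\mu$ be the distribution of $X$ given $D=r$. We describe a posterior by its log-odds $z=(z_j)_{j<r}$, where $z_j=\log(V_j/V_r)$. With $z_r=0$ we have
\begin{equation}
\Pb(X=x,Y=y,D=j)=\pi_r\,\mu(x)\gamma(y)e^{z_j(x,y)}. \label{eq:model}
\end{equation}
For $g:\Ab\to\R^{r-1}$, we regard $g(x,\cdot)$ as a vector of length $\nu(r-1)$, and write $\|g\|_q$ for the $L^q(\mu)$ norm of $|g(x,\cdot)|$.

A quantitative result needs a quantitative form of `almost every $\theta$'. We fix $\mu$, $\gamma$ and log-odds $z^0$, and take the true log-odds to be
\begin{equation}
z_j(x,y)=z^0_j(x,y)+\sum_{k<s}\zeta_{jk}(x_k),\qquad \zeta_{jk}(v)\text{ independent }N(0,\sigma^2/s), \label{eq:smooth}
\end{equation}
with $\pi_r$ determined by normalisation. Each entry of the probbase layer thus moves by about $s^{-1/2}$. We also fix, before drawing $\zeta$, a linear space $L$ of functions $\Ab\to\R^{r-1}$, representing the ways in which a candidate may be wrong.

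\begin{assumption}
\label{asm:reg}
For a constant $\kappa\in(0,1)$ and a positive integer $d$:
\begin{enumerate}[label=(\roman*)]
\item $\mu$ is a finite mixture of product distributions, in each of which at least $\kappa s$ questions have no answer of probability above $1-\kappa$;
\item $\gamma(y)\ge\kappa$ and $|z^0(x,y)-z^0(x,y')|\ge\kappa$ for all $x$ and all $y\ne y'$;
\item $\sum_x\mu(x)\exp(2|z^0(x,\cdot)|)\le1/\kappa$;
\item $\dim L\le s^d$, and $\|g\|_4\le\|g\|_2/\kappa$ for all $g\in L$.
\end{enumerate}
\end{assumption}

The number of components in (i) is unrestricted. It therefore holds, for a suitable $\kappa$, for arbitrarily dependent answers which are each independently replaced by a random answer with a fixed small probability. Condition (ii) says that the imputed question matters to the posterior. It is not a rank condition, and a binary question can serve for any number of causes. Condition (iii) excludes very strongly separated causes. The moment bound in (iv) holds, for example, for interactions of bounded order when $\mu$ is a product with probabilities bounded below~\cite[Chapter 10]{OD}.

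\begin{theorem}
\label{thm:stable}
Given $r,\nu,d,\kappa$ and $\sigma,\delta\in(0,1)$, there are constants $c,C,s_0>0$ with the following property. Suppose $s\ge s_0$ and Assumption~\ref{asm:reg} holds. Let $\mathcal U$ be the set of posteriors with log-odds $z+g$, where $g\in L$ and $\|g\|_2\le c$. With probability at least $1-\delta$ over $\zeta$, we have
\[
\K(\hat V)\le C\,\big[I(\hat V,\hat\gamma)-I(V,\gamma)\big]\qquad\text{for all }\hat V\in\mathcal U\text{ and all }\hat\gamma.
\]
\end{theorem}

For any VA algorithm, the derivatives of the log-odds with respect to the $m$ parameters do not depend on $\theta$. If their span satisfies (iv), we may take it as $L$ and let $g\to0$. It follows that, in every direction in parameter space, imputing $Y$ with $\gamma$ unknown provides at least $1/C$ of the Fisher information provided by observing $D$.

When the log-odds themselves vary within $L$, as for a linear layer on fixed features, we obtain a finite-sample rate. In the next two theorems we work on the event of probability at least $1-\delta$ constructed in the proof of Theorem~\ref{thm:stable}, and $C$ depends on the same quantities as there.

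\begin{theorem}
\label{thm:rate}
Consider a family of posteriors in $\mathcal U$ which contains $V$. Suppose it is indexed by a compact subset of $[-s^d,s^d]^m$, with log-odds which are $s^d$-Lipschitz in the index in the maximum norms. Let $(\hat V,\hat\gamma)$ minimise the empirical imputation error of $n$ independent interviews, over this family and over $\hat\gamma$ with entries at least $\kappa$. With probability at least $1-\delta'$ over the interviews,
\[
\K(\hat V)\le C\,\frac{m\log(ns)+\log(1/\delta')}{n}.
\]
\end{theorem}

\subsection{Robustness to conditional dependence}

The independence used in section~\ref{sec:rate} need only hold approximately.

\begin{theorem}
\label{thm:robust}
Suppose that $\gamma(y)$ in~\eqref{eq:model} is replaced by a conditional distribution $\gamma^*(y\mid x)$, where $|\log(\gamma^*(y\mid x)/\gamma(y))|\le\epsilon\le1$. Compute $I$ and $\K$ under the resulting distribution. If $\hat V\in\mathcal U$ and $I(\hat V,\hat\gamma)\le I(V,\gamma)$, then $\K(\hat V)\le C\epsilon^2$.
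\end{theorem}

\section{Discussion}
\label{sec:disc}

\subsection{Summary of findings}

Table~\ref{tab} shows how large a recodable algorithm may be under each assumption. In order of magnitude, one independent pair under one cause is as good as two independent halves under every cause. A third block is needed only when the number of parameters is exponential in $s$.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
Conditional independence & Number of parameters & Source\\\hline
None & Never identifiable & Theorem~\ref{thm:sharp}\\
One pair, one cause & Order $\nu^{s/2}$ & Theorems~\ref{thm:main} and~\ref{thm:sharp}\\
Two equal blocks, every cause & Order $\nu^{s/2}$ & Theorems~\ref{thm:main} and~\ref{thm:sharp}\\
Three large blocks, every cause & Unrestricted blocks, up to labels & \cite{AMR}
\end{tabular}
\caption{Range in which generic identifiability is guaranteed.}
\label{tab}
\end{table}

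\subsection{Practicalities}

All our results assume that the algorithm can produce the true posterior. Theorem~\ref{thm:main} gives no sample size. Indeed, the estimator of $S$ uses only pairs of interviews which agree on $B_0$, and these are very rare when $B_0$ is large.

Theorems~\ref{thm:stable}--\ref{thm:robust} avoid this difficulty by assuming more independence. They are local, and so concern the tuning of a roughly correct algorithm, which is the use proposed in~\cite{LHC}. Their constants come from a compactness argument and may be very large for realistic $r$. We have not studied numerical performance or the cost of optimisation.

\subsection{Wider scope}

The proof of Theorem~\ref{thm:main} uses conditional independence only through the vanishing of one log-linear interaction. Suppose instead that, for some cause and some $t\ge2$ questions, the log-likelihood has no term involving all $t$ of them. The same proof, with sets $T$ of size $2t$, covers recodable algorithms with $m\le\nu^{s/2-t}$. For $t=3$ this allows every pair of answers to be conditionally dependent under every cause.

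It remains open whether Theorem~\ref{thm:stable} holds with constants polynomial in $r$ when several questions are imputed.

\setcounter{section}{0}
\renewcommand\thesection{A\arabic{section}}
\section{Proofs}
\label{apx}

\subsection{Relating to identifiability}

Write $\xi=(\eta,\theta)$, and let $\Omega\subseteq\R^m$ be its domain. For an analytic map $F$ on $\Omega$, let $\rk F$ be the maximum rank of its Jacobian $dF$. This rank is attained off a closed null set.

We use Sard's theorem in the following form~\cite[3.4.3]{Federer}: under a smooth map, the set of points of rank at most $\rho$ has an image of Hausdorff dimension at most $\rho$. In particular, $F(\Omega)$ has Hausdorff dimension exactly $\rk F$.

For a nonempty proper subset $T$ of $[s]$, let $\Pi_T=\prod_{k\in T}(\mathrm{Id}-M_k)$, where $M_k$ averages a function on $\Ab$ uniformly over $a_k$. Suppose Assumption~\ref{asm:one} holds for cause $j$ and questions $k,l\in T$. Then $\log\Pb(A=a,D=j)$ is the sum of a function not involving $a_k$ and a function not involving $a_l$. It is annihilated by $\Pi_T$, so~\eqref{eq:bayes} gives
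\begin{equation}
\Pi_T\log V_j=-\Pi_T\log p. \label{eq:obs}
\end{equation}

Put $O_{T,j}(\xi)=\Pi_T\log V_j(\cdot\,;\xi)$. Write strings as $a=(\omega,x)$, with $\omega=a_T$ and $x=a_{-T}$, and let $V^x(\xi)=(V(\omega,x;\xi))_\omega$. We call $x$ \emph{exceptional} for $(T,j)$ if
\[
\rk(O_{T,j},V^x)>\rk O_{T,j}.
\]

\begin{lemma}
\label{lem:count}
For every VA algorithm and every $(T,j)$, at most $\binom m2$ values of $x$ are exceptional.
\end{lemma}

\begin{proof}
Write $O=O_{T,j}$. Choose $\xi^*=(\eta^*,\theta^*)$ at which $O$ and all the maps $(O,V^x)$ have maximum rank. For each exceptional $x$, the derivative $dV^x(\xi^*)$ vanishes only on a proper subspace of $\ker dO(\xi^*)$. Hence there is a single $u^*\in\ker dO(\xi^*)$ with $dV^x(\xi^*)u^*\ne0$ for every exceptional $x$.

\emph{A polynomial kernel vector.} Fix $\eta=\eta^*$ and use the variables $t_{ikv}=\exp\theta_{ik}(v)$. Then $V_i(a)\propto b_i(a)\prod_kt_{ika_k}$, with constants $b_i(a)>0$. The vectors
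\[
\phi_i(a)=\nabla_\xi\log\big(V_i(a)/V_j(a)\big)\in\R^m
\]
do not depend on $t$, and
\begin{equation}
\nabla_\xi\log V_j(a)=-\sum_{i\ne j}V_i(a)\phi_i(a). \label{eq:grad}
\end{equation}
Thus $dO$ is a matrix of rational functions of $t$. Its rank at the point $t^*$ corresponding to $\theta^*$ is maximal, so equals its rank over $\R(t)$.

Choose a minor of that size which is nonzero at $t^*$. Set the coordinates outside its columns equal to those of $u^*$, solve for the rest by Cramer's rule, and clear denominators. This gives a polynomial vector $u(t)$ with $dO\,u=0$ identically and $u(t^*)$ a nonzero multiple of $u^*$. Define the polynomials $g_i(a)=\langle\phi_i(a),u(t)\rangle$. For each exceptional $x$, some $g_i(\omega,x)$ with $i\ne j$ is nonzero.

Let $\mathbb F$ be the field of rational functions in the $t_{ikv}$ with $k\in T$. Regard the coordinates of $u$ as polynomials over $\mathbb F$ in the remaining variables, and let $W$ be their $\mathbb F$-linear span. Every $g_i(a)$ lies in $W$. Fix a monomial order, and write $\lm$ for the leading monomial. Polynomials with distinct leading monomials are linearly independent, so the nonzero elements of $W$ have at most $m$ leading monomials between them.

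\emph{The equation at $x$.} Fix an exceptional $x$. Write $t_i^\omega=\prod_{k\in T}t_{ik\omega_k}$ and $y_i=\prod_{k\notin T}t_{ikx_k}$. In new indeterminates $Y_1,\dots,Y_r$, define the linear forms
\[
Z_\omega=\sum_ib_i(\omega,x)\,t_i^\omega\,Y_i,\qquad
N_\omega=\sum_{i\ne j}b_i(\omega,x)\,t_i^\omega\,g_i(\omega,x)\,Y_i .
\]
For a fixed $\omega^0$ and any function $F$, we have $(\Pi_TF)(\omega^0,x)=\sum_\omega c_\omega F(\omega,x)$, where
\[
c_\omega=\prod_{k\in T}\big(\ind(\omega_k=\omega^0_k)-1/\nu\big)\ne0 .
\]
By~\eqref{eq:grad}, the identity $dO\,u=0$ gives $\sum_\omega c_\omega N_\omega(y)/Z_\omega(y)=0$. Hence $G(y)=0$, where
\[
G(Y)=\sum_\omega c_\omega N_\omega\prod_{\omega'\ne\omega}Z_{\omega'}=\sum_\alpha w_\alpha Y^\alpha,\qquad w_\alpha\in W.
\]

The polynomial $G(Y)$ is not zero. To see this, note that for $i\ne j$ the ratio of the coefficients of $Y_i$ and $Y_j$ in $Z_\omega$ is a positive constant times $t_i^\omega/t_j^\omega$. The forms $Z_\omega$ are therefore pairwise non-proportional over $\R(t)$. If $G$ were zero, each $Z_\omega$ would divide $N_\omega$. Since $Z_\omega$ involves $Y_j$ and $N_\omega$ does not, every $N_\omega$ would vanish. This is impossible, as some $g_i(\omega,x)$ is nonzero.

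\emph{Counting.} The sum $\sum_\alpha w_\alpha y^\alpha$ thus has nonzero terms but vanishes. Its largest leading monomial must occur at least twice, so for some $\alpha\ne\beta$,
\[
\frac{\lm(w_\beta)}{\lm(w_\alpha)}=\prod_i\prod_{k\notin T}t_{ikx_k}^{\alpha_i-\beta_i}.
\]
The variables which occur on the right determine $x$. So each exceptional $x$ is determined by an unordered pair of distinct leading monomials of $W$. Since $W$ does not depend on $x$, there are at most $\binom m2$ such $x$.
\end{proof}

\begin{lemma}
\label{lem:fibre}
Let $O,O',F$ be analytic maps on $\Omega$, with $O$ and $O'$ taking values in the same space. Suppose $\rk O=\rk O'=\rk(O',F)$. Then for almost every $\xi$, the set $\{F(\xi'):O'(\xi')=O(\xi)\}$ is countable.
\end{lemma}

\begin{proof}
Let $\rho$ be the common rank. If $\rho=0$ then $F$ is constant, so suppose $\rho\ge1$. Let $E$ be the image under $O'$ of the points where $dO'$ has rank below $\rho$. It has Hausdorff dimension at most $\rho-1$.

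Near almost every point, some $\rho$ coordinates of $O$ form a submersion into $\R^\rho$. The projection of $E$ to these coordinates is null, and so is its preimage under a submersion. Hence $O^{-1}(E)$ is null.

If $O(\xi)\notin E$, then both $O'$ and $(O',F)$ have constant rank $\rho$ near the fibre $\{\xi':O'(\xi')=O(\xi)\}$. This fibre is a submanifold with tangent spaces $\ker dO'\subseteq\ker dF$. So $F$ is constant on each of its countably many components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $T$ be the given pair and $j$ the given cause. Let $U$ consist of the strings $(\omega,x)$ with $x$ exceptional, so $|U|\le\nu^2\binom m2$ by Lemma~\ref{lem:count}. Let $F$ collect the maps $V^x$ for non-exceptional $x$. At almost every point, $\ker dO_{T,j}$ is contained in the kernel of each such $dV^x$, so $\rk(O_{T,j},F)=\rk O_{T,j}$. By~\eqref{eq:obs}, members of $\mathcal M$ with the same $p$ have the same value of $O_{T,j}$. Now apply Lemma~\ref{lem:fibre} with $O=O'=O_{T,j}$.
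\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Either hypothesis implies $s>4$. We first show that if $|T|=4$, no $x$ is exceptional for any $(T,j)$.

Suppose the algorithm is recodable. The number $\rk(O_{T,j},V^x)$ is the Hausdorff dimension of the set
\[
\{(\Pi_T\log V_j,V^x):V\in\V\}.
\]
Any $x$ can be carried to any $x'$ by permuting the answers to questions outside $T$. This preserves $\V$ and commutes with $\Pi_T$, so the sets for $x$ and $x'$ differ by a permutation of coordinates. Hence either no $x$ is exceptional or all $\nu^{s-4}$ of them are. The second case contradicts Lemma~\ref{lem:count}, since $\binom m2<m^2\le\nu^{s-4}$.

Suppose instead that the algorithm is diffuse and some $x$ is exceptional. Let $F$ collect the maps $V^{x'}$ for non-exceptional $x'$. Near almost every point, the level set of $(O_{T,j},F)$ is a manifold with tangent space $\ker dO_{T,j}$, and $V^x$ is not constant on it. This gives two distinct members of $\V$ which differ on at most $\nu^4\binom m2$ strings, a contradiction.

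\emph{Countably many alternatives.} It follows that $\rk O_{T,j}=\rk(O_{T,j},V)$. This equals $\rk V$, because $O_{T,j}$ is a smooth function of $V$. Define
\[
\mathcal R(\xi)=\big\{\hat V\in\V:\ \Pi_T\log\hat V_{j'}=O_{T,j}(\xi)\text{ for some }j,j'\text{ and some }T\text{ with }|T|=4\big\}.
\]
By Lemma~\ref{lem:fibre}, with $O=O_{T,j}$, $O'=O_{T,j'}$ and $F=V$, this set is countable for almost every $\xi$.

Suppose $\Pb_{h,\xi}$ and a second distribution both satisfy Assumption~\ref{asm:one}, have posteriors in $\V$, and share the marginal $p$. Choose $T$ of size four containing both independent pairs. By~\eqref{eq:obs}, the second posterior lies in $\mathcal R(\xi)$.

\emph{Use of $\pi$.} By Fubini's theorem, for almost every $\eta$ the set $\mathcal R(\eta,\theta)$ is countable for almost every $\theta$. Fix such an $\eta$ and any $h$, and write $p_\theta$ for the marginal of $\Pb_{h,\eta,\theta}$. Let $\mathcal B$ be the set of $\theta$ for which some $\hat V\in\mathcal R(\eta,\theta)$ other than $V=V(\cdot\,;\eta,\theta)$ satisfies
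\[
\sum_ap_\theta(a)\big(\hat V(a)-V(a)\big)=0 .
\]
A joint distribution is determined by its marginal $p$ and its posterior, so it suffices to show that $\mathcal B$ is null. It is measurable, being a projection of a $\sigma$-compact set.

For $\lambda\in\R^{\nu s}$, let $\theta+\lambda$ have entries $\theta_{jk}(v)+\lambda_k(v)$. This shift changes neither $V$ nor $\mathcal R$. Up to normalisation, it multiplies $p_\theta(a)$ by $\prod_ke^{\lambda_k(a_k)}$. For a fixed $\hat V\ne V$, the expression
\[
\sum_ap_\theta(a)\big(\hat V(a)-V(a)\big)\prod_ke^{\lambda_k(a_k)}
\]
is a nonzero vector of polynomials in the $e^{\lambda_k(v)}$, because distinct strings give distinct monomials. It therefore vanishes only for a null set of $\lambda$.

Thus, for almost every $\theta$, we have $\theta+\lambda\notin\mathcal B$ for almost every $\lambda$. By Fubini's theorem some translate of $\mathcal B$ is null, and hence so is $\mathcal B$.
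\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Hold $p$ fixed. The probbase layer allows a constant to be added to the score of each cause. The Jacobian of $\E V(A)$ in these constants is $\E[\operatorname{diag}V(A)-V(A)V(A)^\top]$, which has rank $r-1$. By the implicit function theorem, after any small change in $\theta_{11}(1)$ we may restore $\E V(A)=\pi$ by adjusting the constants. Different changes give different posteriors $\hat V$, and each distribution $p(a)\hat V_j(a)$ has marginals $p$ and $\pi$.

(b) Split $a=(x,y)$ into substrings of lengths $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. For $j=1,2$ let $f_j(x,y;\eta)=\eta_j(x)+\eta'_j(y)$, with all these values free, and for $j>2$ let $f_j=0$. This algorithm is recodable and has the stated number of parameters.

With $h=1$, the distributions~\eqref{eq:joint} are precisely those in which causes $j=1,2$ have laws $\mu_j\otimes\mu'_j$ and the other causes have fully independent answers. Put $w_j=\pi_j/(\pi_1+\pi_2)$, $\bar\mu=w_1\mu_1+w_2\mu_2$ and $\bar\mu'=w_1\mu'_1+w_2\mu'_2$. Then
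\[
w_1\mu_1\otimes\mu_1'+w_2\mu_2\otimes\mu_2'=\bar\mu\otimes\bar\mu'+w_1w_2(\mu_1-\mu_2)\otimes(\mu_1'-\mu_2').
\]
For $\tau$ near 1, replace $\mu_j$ by $\bar\mu+\tau(\mu_j-\bar\mu)$, and $\mu'_j$ by $\bar\mu'+\tau^{-1}(\mu'_j-\bar\mu')$. These are positive distributions, and $p$ and $\pi$ are unchanged. For almost every $\theta$ the distribution of $A_1$ differs between $\mu_1$ and $\mu_2$, and then different values of $\tau$ give different probbases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
Group each pair $(a,a')$ agreeing on $B_0$ with its spliced pair $(\tilde a,\tilde a')$. Put
\[
w=p(a)p(a'),\qquad \tilde w=p(\tilde a)p(\tilde a'),\qquad
\varrho=\frac{\hat V_r(a)\hat V_r(a')}{\hat V_r(\tilde a)\hat V_r(\tilde a')}.
\]
Pairs unchanged by splicing contribute a constant to $S$. Every other group contributes $w\log(1+\varrho)+\tilde w\log(1+1/\varrho)$, which is uniquely minimised at $\varrho=\tilde w/w$.

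All groups are minimised exactly when, for each $a_{B_0}$, the matrix $p(a)\hat V_r(a)$ indexed by $(a_{B_1},a_{B_2})$ has vanishing $2\times2$ minors. This says that the distribution $p(a)\hat V_j(a)$ satisfies~\eqref{eq:blocks}. It holds for $V$, so it holds for every minimiser. A minimiser therefore gives a distribution with marginals $p$ and $\pi$ which satisfies Assumption~\ref{asm:one}, and hence equals $V$.

Similarly, $I$ is minimised exactly when $\hat P(y\mid x)=\Pb(Y=y\mid X=x)$. In that case $p(x,y)\hat V_r(x,y)$ is $\hat\gamma(y)$ times a function of $x$. The same reasoning gives $\hat V=V$, and then $\hat\gamma=\gamma$.
\end{proof}

\subsection{Relating to information and convergence rate}

In this subsection, constants depend only on $r,\nu,d,\kappa,\sigma,\delta$, and $C$ may change from line to line.

Put $c_y=\ind(y=1)-1/\nu$. These numbers are nonzero and sum to zero. For $t\in\R^{r-1}$ and $\Delta=(\Delta_y)_{y\in[\nu]}$ with $\Delta_y\in\R^{r-1}$, let $\alpha(t,\Delta)$ be the vector with entries
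\[
1\qquad\text{and}\qquad\frac{c_y\,e^{t_j+\Delta_{yj}}}{1+\sum_{i<r}e^{t_i+\Delta_{yi}}}\quad(j<r,\ y\in[\nu]).
\]
We write $t(x)=z(x,1)$ and $\Delta_y(x)=z^0(x,y)-z^0(x,1)$, so that $z(x,y)=t(x)+\Delta_y(x)$. We abbreviate $\alpha(t(x),\Delta(x))$ to $\alpha(x)$.

\begin{lemma}
\label{lem:indep}
Suppose the vectors $\Delta_y$ are distinct. If a vector $P(t)$ of polynomials satisfies $P(t)^\top\alpha(t,\Delta)=0$ on a nonempty open set, then $P=0$.
\end{lemma}

\begin{proof}
First let $P$ be a constant complex vector. In the variables $e^{t_j}$, the denominators in $\alpha$ are pairwise non-proportional polynomials of degree one. After clearing them, we see that each must divide its own numerator. That numerator has degree at most one and no constant term, so it is zero. Hence $P=0$.

In general, the identity extends to complex $t$, and $\alpha$ has period $2\pi\mathrm i$ in each coordinate. So for fixed real $t$, the polynomial $w\mapsto P(w)^\top\alpha(t,\Delta)$ vanishes on $t+2\pi\mathrm i\,\mathbb Z^{r-1}$, and hence vanishes identically. The constant case now gives $P(w)=0$ for every $w$.
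\end{proof}

The next lemma is the quantitative counterpart of Lemma~\ref{lem:count}. We regard $G=(g_0,g)\in\R\oplus L$ as the vector function $x\mapsto(g_0,g(x,\cdot))$. By condition (iv),
\begin{equation}
\|G\|_4^2\le g_0^2+\|g\|_4^2\le\kappa^{-2}\|G\|_2^2. \label{eq:four}
\end{equation}

\begin{lemma}
\label{lem:linear}
Under Assumption~\ref{asm:reg}, there are constants $C,M',s_0$ such that the following holds for $s\ge s_0$. Let $E=\{x:|z(x,\cdot)|\le M'\}$. With probability at least $1-2\delta/3$ over $\zeta$,
\[
\|G\|_2\le C\,\|\ind_E\,\alpha^\top G\|_2\qquad\text{for all }G\in\R\oplus L .
\]
\end{lemma}

\begin{proof}
Generate $X\sim\mu$ by drawing a component $W$ of the mixture in (i), and then drawing $X$ from the product distribution $\mu_W$. We write $\E_\mu$ and $\Pb_\mu$ for averages over $(W,X)$ with $\zeta$ fixed.

\emph{Nearly independent Gaussians.} Fix a component $w$, with marginals $\mu_{wk}\in\R^\nu$. Let $\tilde x_k$ be the projection of the unit vector $e_{x_k}$ onto $\mu_{wk}^\perp$, and let $\tilde x=(\tilde x_k)_{k<s}$. Under $\mu_w$ the $\tilde x_k$ are independent, have mean zero, and have norm at most one. For each of the questions described in (i),
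\[
|\tilde x_k|^2=1-\frac{\mu_{wk}(x_k)^2}{|\mu_{wk}|^2}\ge\sum_{v\ne x_k}\mu_{wk}(v)^2\ge\frac{\kappa^2}{\nu}.
\]
Hence $\kappa^3s/\nu\le|\tilde x|^2\le s$ for every $x$.

Let $\mathcal G_w$ be the $\sigma$-field generated by the inner products $\langle\zeta_{jk},\mu_{wk}\rangle$. By~\eqref{eq:smooth},
\[
t(x)=\beta_w(x)+\big(\langle\zeta_j,\tilde x\rangle\big)_{j<r},
\]
where $\beta_w(x)$ is $\mathcal G_w$-measurable, and the second terms are jointly independent of $\mathcal G_w$. Given $\mathcal G_w$, the vector $t(x)$ is therefore Gaussian with mean $\beta_w(x)$ and covariance $(\sigma^2|\tilde x|^2/s)\mathrm{Id}$. Call its density $\varphi_{w,x}$.

After standardisation, $t(x)$ and $t(x')$ have conditional cross-covariance $\varrho(x,x')\mathrm{Id}$, where $\varrho(x,x')=\langle\tilde x,\tilde x'\rangle/(|\tilde x||\tilde x'|)$. For $x,x'$ drawn independently from $\mu_w$, the numerator is a sum of independent centred terms in $[-1,1]$. Taking $N=4d+2$, Hoeffding's inequality gives
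\begin{equation}
\E\,\varrho(x,x')^{2N}\le Cs^{-N}. \label{eq:corr}
\end{equation}

Let $\Gamma=\{(w,x):|\beta_w(x)|\le M,\ |z^0(x,\cdot)|\le M\}$. The vector $\beta_w(x)-z^0(x,1)$ has centred Gaussian entries of variance at most $\sigma^2$. So by (iii) and Markov's inequality, we may choose the constant $M$ such that
\begin{equation}
\Pb_\mu(\Gamma^c)\le\kappa^4/16 \label{eq:gamma}
\end{equation}
with probability at least $1-\delta/3$ over $\zeta$.

\emph{Moment matching.} Let $Q=[0,1]^{r-1}$. Consider all products of an entry of $\alpha(t,\Delta)$ with a monomial in $t$ of degree below $N$. By Lemma~\ref{lem:indep}, their Gram matrix in $L^2(Q)$ is nonsingular when the $\Delta_y$ are distinct. Its inverse is therefore bounded on the compact set
\[
\{\Delta:\ |\Delta_y|\le2M,\ |\Delta_y-\Delta_{y'}|\ge\kappa\text{ for all }y\ne y'\}.
\]
By (ii), this set contains $\Delta(x)$ whenever $(w,x)\in\Gamma$. For such $(w,x)$, the density $\varphi_{w,x}$ is bounded below on $Q$, and its moments of degree below $N$ are bounded.

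Solving the Gram equations gives a vector function $\psi_{w,x}$, supported on $Q$ and bounded by $C$, such that
\[
\int P(t)\,\psi_{w,x}(t)\,\alpha(t,\Delta(x))^\top\varphi_{w,x}(t)\,dt=\Big(\int P(t)\,\varphi_{w,x}(t)\,dt\Big)\mathrm{Id}
\]
for every scalar polynomial $P$ of degree below $N$. Explicitly, on $Q$ each entry of $\psi_{w,x}\varphi_{w,x}$ is the linear combination of the products above which has the required inner products with them. Define
\[
R(w,x)=\psi_{w,x}(t(x))\,\alpha(x)^\top-\mathrm{Id}\quad\text{on }\Gamma,\qquad R(w,x)=0\quad\text{off }\Gamma.
\]
Given $\mathcal G_w$, each entry of $R(w,x)$ is a bounded function of $t(x)$ which is orthogonal to all polynomials of degree below $N$.

\emph{The remainder is small on all of $\R\oplus L$.} Fix $w$ and an entry $R_{ll'}$. For standard Gaussian vectors with cross-covariance $\varrho\,\mathrm{Id}$, conditional expectation multiplies Hermite polynomials of degree $i$ by $\varrho^i$ (Mehler's formula; see~\cite[Chapter 11]{OD}). Conditioning on $\mathcal G_w$, we obtain
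\[
\big|\E_\zeta[R_{ll'}(w,x)R_{ll'}(w,x')]\big|\le C|\varrho(x,x')|^N .
\]

Let $L'$ be the span of the products of two coordinates of elements of $\R\oplus L$. It does not depend on $\zeta$, and has dimension at most $Cs^{2d}$. If $F\in L'$ has unit norm in $L^2(\mu_w)$, then the Cauchy--Schwarz inequality and~\eqref{eq:corr} give
\[
\E_\zeta\langle R_{ll'}(w,\cdot),F\rangle_{\mu_w}^2\le C\,\E\big[|F(x)F(x')|\,|\varrho(x,x')|^N\big]\le Cs^{-N/2}=Cs^{-2d-1}.
\]
Sum this over an orthonormal basis. The projection of $R_{ll'}(w,\cdot)$ onto $L'$ in $L^2(\mu_w)$ then has expected squared norm at most $C/s$.

Now average over $w$, sum over $l,l'$ and apply Markov's inequality. With probability at least $1-\delta/3$, the total of these squared norms is at most $C/s$. Each product $G_lG_{l'}$ lies in $L'$, so on this event the Cauchy--Schwarz inequality and~\eqref{eq:four} give
\begin{equation}
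\big|\E_\mu[G^\top RG]\big|\le Cs^{-1/2}\|G\|_4^2\le\tfrac14\|G\|_2^2 \label{eq:rem}
\end{equation}
for all $G\in\R\oplus L$, provided $s\ge s_0$.

\emph{Conclusion.} By~\eqref{eq:four} and~\eqref{eq:gamma}, we have $\E_\mu[\ind_{\Gamma^c}|G|^2]\le\frac14\|G\|_2^2$. Choose $M'$ so that $x\in E$ whenever $(w,x)\in\Gamma$ and $t(x)\in Q$. Using~\eqref{eq:rem},
\begin{align*}
\tfrac34\|G\|_2^2\le\E_\mu[\ind_\Gamma|G|^2]
&=\E_\mu[\ind_\Gamma(G^\top\psi)(\alpha^\top G)]-\E_\mu[G^\top RG]\\
&\le C\|G\|_2\,\|\ind_E\,\alpha^\top G\|_2+\tfrac14\|G\|_2^2 ,
\end{align*}
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $Z=1+\sum_{j<r}e^{z_j}=1/V_r$. By (iii), \eqref{eq:smooth} and Markov's inequality, $\|\max_yZ(\cdot,y)\|_2\le C$ with probability at least $1-\delta/3$. We work on the intersection of this event with that of Lemma~\ref{lem:linear}. Summing~\eqref{eq:model} shows that $\pi_r\ge1/C$.

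Let $\hat V$ have log-odds $z+g$ with $g\in L$, and put $\hat Z=1/\hat V_r$. Write $P(y\mid x)$ for the true conditional distribution, and define
\[
H(x)^2=\sum_y\Big(\sqrt{P(y\mid x)}-\sqrt{\hat P(y\mid x)}\Big)^2,\qquad
\Lambda(x)=\sum_yc_y\log\frac{\hat P(y\mid x)}{P(y\mid x)} .
\]
Since the $c_y$ sum to zero, the normalising constants in~\eqref{eq:imp} cancel, and
\[
\Lambda(x)=g_0+\sum_yc_y\log\frac{\hat Z(x,y)}{Z(x,y)},\qquad g_0=\sum_yc_y\log\frac{\hat\gamma(y)}{\gamma(y)} .
\]
Put $G=(g_0,g)$. The function $z\mapsto\log(1+\sum_je^{z_j})$ has bounded first and second derivatives, so pointwise in $x$,
\[
|\Lambda-g_0|\le C|g|,\qquad|\Lambda-\alpha^\top G|\le C|g|^2 .
\]

On $E$ the probabilities $P(y\mid x)$ are bounded below, so $\min(|\Lambda|,1)\le CH$ there. Since $|\Lambda|\le\min(|\Lambda|,1)+\Lambda^2$, we obtain $|\alpha^\top G|\le CH+C|G|^2$ on $E$. Lemma~\ref{lem:linear} and~\eqref{eq:four} now give
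\[
\|G\|_2\le C\|H\|_2+C\|G\|_2^2 .
\]
So there is a constant $c_1\in(0,1)$ such that $\|g\|_2\le C\|H\|_2$ whenever $\|G\|_2\le c_1$.

Suppose instead that $\|G\|_2>c_1$ and $\|g\|_2\le c\le c_1/2$, so that $|g_0|\ge c_1/2$. Lemma~\ref{lem:linear} applied to $(1,0)$ shows that $\mu(E)\ge c_2$ for a constant $c_2>0$. If $c$ is small enough, Chebyshev's inequality gives $|\Lambda|\ge c_1/4$ outside a set of measure $c_2/2$. Then $\|H\|_2$ is bounded below, and again $\|g\|_2\le C\|H\|_2$.

The bound on second derivatives also shows that the divergence of $\hat V(a)$ from $V(a)$ is at most $C|g(a)|^2$. Since $p(x,y)\le\mu(x)Z(x,y)$ and $\Pb(X=x)\ge\pi_r\mu(x)$, we conclude that
\begin{equation}
\K(\hat V)\le C\,\|\max_yZ(\cdot,y)\|_2\,\|g\|_4^2\le C\|g\|_2^2\le C\|H\|_2^2\le C\,\E H(X)^2 . \label{eq:hell}
\end{equation}
Finally, $I(\hat V,\hat\gamma)-I(V,\gamma)$ is the expected Kullback--Leibler divergence of $\hat P(\cdot\mid X)$ from $P(\cdot\mid X)$, which is at least $\E H(X)^2$.
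\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By the Lipschitz condition and the lower bound on $\hat\gamma$, there is a finite set $\mathcal N$ of candidate imputation rules, with $\log|\mathcal N|\le Cm\log(ns)$, such that every candidate $\log\hat P$ is uniformly within $1/n$ of $\log P'$ for some $P'\in\mathcal N$.

Write $H'$ for the function $H$ associated with $P'$. Then
\[
\E\sqrt{P'(Y\mid X)/P(Y\mid X)}=1-\tfrac12\E H'(X)^2 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta'$ every $P'\in\mathcal N$ satisfies
\[
\sum_{i=1}^n\log\frac{P'(Y^i\mid X^i)}{P(Y^i\mid X^i)}\le-n\,\E H'(X)^2+2\log\frac{|\mathcal N|}{\delta'} .
\]
The true rule is a candidate, so for the $P'$ which approximates the minimiser, the left side is at least $-1$. Hence $\E H'(X)^2\le(1+2\log(|\mathcal N|/\delta'))/n$. The minimiser has $H\le H'+C/n$, and~\eqref{eq:hell} completes the proof.
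\end{proof}

\subsection{Relating to robustness}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The new distribution has the same posterior $V$, and its marginal is within a factor $e^2$ of $p$. It therefore does not matter, up to constants, under which distribution we compute $\K$ and $\E H(X)^2$.

Let $P^*(y\mid x)$ be the new conditional distribution of $Y$. Then $P(\cdot\mid x)$ is obtained by tilting $P^*(\cdot\mid x)$ by a function with values in $[-\epsilon,\epsilon]$. Hoeffding's lemma bounds its divergence from $P^*(\cdot\mid x)$ by $\epsilon^2/2$. By the hypothesis on $I$, the expected divergence of $\hat P$ from $P^*$ is also at most $\epsilon^2/2$. The triangle inequality for Hellinger distance gives $\E H(X)^2\le2\epsilon^2$ under the new distribution, and the result follows from~\eqref{eq:hell}.
\end{proof}

\end{document}
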